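\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Mean}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Rigid spectra: hiding the oscillations at the Heisenberg time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mehlig and Wilkinson argued that, when there are no periodic orbits shorter
than a time $t_0$, the two-level correlation function has undamped
oscillations, giving a delta function at the Heisenberg time $t_{\rm H}$.
We ask how much of this holds for every stationary level sequence whose
form factor vanishes for $|t|<t_0$. Such oscillations always occur in a
correlation function of order at most $2\lfloor t_{\rm H}/t_0\rfloor$, and
this order is optimal when $t_{\rm H}/t_0$ is not an integer. The two-level
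function, smoothed by arbitrary test functions, can decay if and only if
$t_0<t_{\rm H}/2$. For $t_0<t_{\rm H}/(k+1)$ we construct ergodic sequences
in which all correlations up to order $2k-1$ decay in this sense. For fixed
$k$ and $t_0/t_{\rm H}\to0$, such sequences can also have GUE local
statistics and, to leading order, the expected number variance.
\end{abstract}
\maketitle

The levels of a classically chaotic system are expected to be more rigid at
long range than those of a random matrix. The density of states has no
Fourier components at times below the period $t_0$ of the shortest orbit,
and so the fluctuations of the counting function saturate \cite{ber85}.
This paper concerns the long-range order which such rigidity forces on a
sequence of levels.

We measure energies in units of the mean spacing, and times in units of the
Heisenberg time, writing $\tau_0=t_0/t_{\rm H}$. Mehlig and Wilkinson (MW)
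\cite{meh99} approximated the distribution of $E_n-E_0$ by a Gaussian of
variance $\sigma^2(n)$. For the oscillatory part of the two-level function
they obtained
\begin{equation}\label{eq:mw}
R^{\rm osc}(s)\simeq 2\cos(2\pi s)\,e^{-2\pi^2\sigma^2(n)},\qquad n\simeq s,
\end{equation}
which explains the relation of Andreev and Altshuler \cite{and95}. A cutoff
at $\tau_0$ makes $\sigma^2(n)$ bounded. MW concluded that the form factor
has a delta function at the Heisenberg time, with weight proportional to
$\tau_0^{4/\beta}$ in symmetry class $\beta$. They cautioned that
non-Gaussian corrections could change its magnitude, but maintained that
undamped oscillations must be present. We will show that the cutoff does
force such oscillations, but in general only in correlations of about
$2/\tau_0$ levels.

By a \emph{spectrum} we mean a stationary, simple, locally square integrable
point process $X=\sum_n\delta_{E_n}$ on the line, with unit density. We
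write $X(f)=\sum_nf(E_n)$, and $T_s$ for the shift $E_n\mapsto E_n-s$. The
form factor is the measure $K$ defined by
\begin{equation}
\Var X(f)=\int|\hat f|^2\,dK,\qquad
\hat f(\tau)=\int f(s)e^{-2\pi i\tau s}\,ds .
\end{equation}
The spectrum has \emph{cutoff} $\tau_0$ if $K$ vanishes on
$(-\tau_0,\tau_0)$. Such point processes are also called stealthy.

Correlations of up to $N$ levels are described by the functions
\begin{equation}\label{eq:cov}
C(s)=\Cov(F\circ T_s,G),\qquad F=\prod_{i=1}^{p}X(f_i),\quad
G=\prod_{i=1}^{p'}X(g_i),\quad p+p'\le N,
\end{equation}
where the $f_i,g_i$ are Schwartz functions and the covariance conjugates its
second argument. We say that $X$ \emph{clusters to order} $N$ if every such
$C(s)$ tends to zero as $|s|\to\infty$. Clustering to order two means that
the two-level function decays after smoothing with any test function. It
excludes delta functions anywhere in $K$. We say that $X$ \emph{oscillates
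at order} $N$ if $\Mean_1[C]\ne0$ for some such $C$, where
\begin{equation}
\Mean_\tau[C]=\lim_{L\to\infty}\frac1L\int_0^LC(s)e^{-2\pi i\tau s}\,ds .
\end{equation}
The prediction of MW is oscillation at order two.

Some periodic order is known to be unavoidable. Aizenman, Goldstein and
Lebowitz \cite{aiz01} showed that bounded fluctuations in one dimension
break translation symmetry, and Bj\"orklund \cite{bjo26} proved that an
ergodic stealthy process on the line has a non-zero dynamical eigenvalue.
These results do not say which correlation function detects the order. In
the other direction, Klatt, Kim and Torquato \cite{kla20} found
independently displaced lattices whose periodicity is hidden from the two-
and three-point functions. They also proved that independent random
displacements never give a cutoff. The first stealthy processes with a
continuous component in $K$ were constructed in \cite{bjo26}. They are small
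perturbations of periodic sets, and that construction does not remove the
delta functions. To our knowledge, no ergodic stealthy process on the line
without delta functions was known.

Our first result is a lower bound which needs no Gaussian approximation.

\medskip\noindent{\bf Theorem 1.} {\it Let $0<\tau_0\le1$,
$m=\lfloor1/\tau_0\rfloor$ and $y>0$. There is a Schwartz function $f$ such
that, for every spectrum with cutoff $\tau_0$, the weights
$W_j=\Mean_1[\Cov(X(f)^j\circ T_s,X(f)^j)]$ obey
\begin{equation}\label{eq:bound}
\sum_{j=1}^m\frac{\sqrt{W_j}}{j!}\ \ge\ e^{-2\pi y}.
\end{equation}
Every such spectrum therefore oscillates at order $2m$. If $1/\tau_0$ is not
an integer, some ergodic spectrum with cutoff $\tau_0$ does not oscillate at
order $2m-1$.}

\medskip\noindent
The example in Theorem 1 is quasiperiodic, and has delta functions at other
times. The next two results remove all of them.

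\medskip\noindent{\bf Theorem 2.} {\it If $\tau_0\ge1/2$, no spectrum with
cutoff $\tau_0$ clusters to order two. If $\tau_0<1/2$, there is an ergodic
spectrum with cutoff $\tau_0$ which clusters to order three.}

\medskip\noindent{\bf Theorem 3.} {\it If $k\ge2$ and $\tau_0<1/(k+1)$,
there is an ergodic spectrum with cutoff $\tau_0$ which clusters to order
$2k-1$.}

\medskip\noindent
For non-integer $1/\tau_0>2$, the highest order to which an ergodic spectrum
can cluster thus lies between $2m-3$ and $2m-1$. Our last result shows that
adding approximate random matrix statistics does not restore the delta
function.

\medskip\noindent{\bf Theorem 4.} {\it Fix $k\ge2$. For all sufficiently
small $\tau_0$ there is an ergodic spectrum $X$ with cutoff $\tau_0$ which
clusters to order $2k-1$ and has the following properties.

(i) It can be coupled to a sine process $P$ (the bulk limit of the GUE) of
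density $1-O(\tau_0|\log\tau_0|)$, so that $X$ and $P$ differ in a given
unit interval with probability $O(|\log\tau_0|^{-2})$.

(ii) Uniformly in $L\ge1$,
\begin{equation}\label{eq:var}
\Var X((0,L])=V+O(1+\sqrt V),\qquad V=\pi^{-2}\log\min(L,1/\tau_0).
\end{equation}

(iii) If $L\to\infty$ with $L\le1/\tau_0$, then $[X((0,L])-L]/\sqrt V$
tends in law to a standard Gaussian.}

\medskip\noindent
The function $V$ is the leading term of the variance used by MW for
$\beta=2$.

We begin by deriving (\ref{eq:bound}) from the functional equation of a
spectral determinant. We then treat the two-level function. Finally we
describe a way of sharing the periodic order among $k$ sequences of levels,
and apply it to prove Theorems 3 and 4.

The \emph{frequencies} of a function or measure will mean the support of its
Fourier transform. We use the following standard facts.
\begin{itemize}
\item Bounded functions with frequencies in $[0,\infty)$ are the boundary
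values of bounded analytic functions in the upper half plane. If two bounded
functions have frequencies in $[a,\infty)$ and $[b,\infty)$, their product
has frequencies in $[a+b,\infty)$.
\item A bounded function, or a translation bounded measure, with no
frequencies near zero has a bounded primitive. In particular $\Mean_\tau$
vanishes on a bounded function which does not have the frequency $\tau$.
\item A real function with $|g|\le1$ and frequencies in $[-\eta,\eta]$
satisfies the sharp form of Bernstein's inequality \cite{boa54},
\begin{equation}\label{eq:bern}
|g'|\le2\pi\eta\sqrt{1-g^2}.
\end{equation}
\end{itemize}
A spectrum has cutoff $\tau_0$ exactly when, almost surely, $X-1$ has no
frequencies in $(-\tau_0,\tau_0)$. Testing against a non-negative
band-limited function then bounds the number of levels in every unit
interval by a constant (compare \cite{gho18}). Hence the variables $F,G$ in
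(\ref{eq:cov}) are bounded, and so are $X((0,L])-L$ and $\sigma^2(n)$.

\medskip
{\em The lower bound}.
We adapt the expansion of a spectral determinant in composite orbits, due to
Berry and Keating \cite{ber90}. The point is that a composite orbit of total
period $t_{\rm H}$ has at most $m$ components.

Let $\chi$ be smooth on $[0,\infty)$, equal to zero near the origin and to
one on $[\tau_0/2,\infty)$. For $\im z>0$ put
\begin{equation}
\ell(z)=-\int_0^\infty\chi(\tau)e^{2\pi i\tau z}\,\frac{d\tau}{\tau},\qquad
\Lambda(z)=\sum_n\ell(z-E_n),\qquad Z(z)=e^{\Lambda(z)} .
\end{equation}
Integration by parts gives $\ell(z)=O(|z|^{-N})$ for every $N\ge1$,
uniformly in the half plane. Also
\begin{equation}\label{eq:ell}
\ell'(z)=\frac1z+2\pi i\int_0^\infty[1-\chi(\tau)]e^{2\pi i\tau z}\,d\tau ,
\end{equation}
so $\ell(z)-\log z$ is entire. It follows that $Z$ is bounded and analytic
in the upper half plane, and continuous up to the real axis. Its real zeros
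are the levels, and it changes sign at each of them.

For real $s\neq0$, Eq.~(\ref{eq:ell}) gives $\im\ell'(s)=\pi\psi_0(s)$, where
$\hat\psi_0(\tau)=1-\chi(|\tau|)$. The cutoff implies that
$\sum_n\psi_0(s-E_n)=\int\psi_0=1$. Between levels the phase of $Z$
therefore increases at the constant rate $\pi$, and we obtain the functional
equation
\begin{equation}\label{eq:fe}
Z(s)=e^{i\vartheta}e^{2\pi is}\,\overline{Z(s)}
\end{equation}
with a random real constant $\vartheta$.

The function $s\mapsto\Lambda(s+iy)$ is bounded and has frequencies in
$[\tau_0,\infty)$. Its $j$th power has frequencies in $[j\tau_0,\infty)$.
Thus $Z(s+iy)-1$ has frequencies in $[\tau_0,\infty)$. By bounded
convergence the same holds for $y=0$, so that $\Mean_0[Z]=1$. Equation
(\ref{eq:fe}) now gives $\Mean_1[Z]=e^{i\vartheta}$. We move the integration
in this mean to the line $\im z=y$, using Cauchy's theorem, and expand the
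exponential. The terms with $j>m$ do not contribute, because
$(m+1)\tau_0>1$. This leaves the exact sum rule
\begin{equation}\label{eq:sum}
\Mean_1\Big[\sum_{j=1}^m\frac{\Lambda(s+iy)^j}{j!}\Big]
=e^{i\vartheta}e^{-2\pi y}\qquad\text{almost surely}.
\end{equation}
Take $f(x)=\ell(iy-x)$, so that $\Lambda(s+iy)=X(f)\circ T_s$. By the mean
ergodic theorem, $\Mean_1[\Lambda(s+iy)^j]$ exists as a limit in $L^2$ and
has norm $\sqrt{W_j}$. The triangle inequality applied to (\ref{eq:sum})
gives (\ref{eq:bound}).

If $1/\tau_0$ is not an integer, choose rationally independent numbers
$\rho_1,\dots,\rho_m>\tau_0$ with sum one. Superpose lattices with these
densities and independent uniform phases. The result is ergodic and has
cutoff $\tau_0$. When $p+p'\le2m-1$, one of $F$ and $G$ has fewer than $m$
factors. It is then an absolutely convergent sum of eigenfunctions of the
shift, with frequencies $\sum_jn_j\rho_j$ in which some integer $n_j$
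vanishes. Such a frequency is never $\pm1$, since this would require every
$n_j$ to equal $\pm1$. This proves Theorem 1.

\medskip
{\em The two-level function}.
Suppose first that $\tau_0\ge1/2$. The function
$Z(s)-1-e^{i\vartheta+2\pi is}$ has frequencies in $[1/2,\infty)$. It also
satisfies (\ref{eq:fe}), so its only possible frequency is $1/2$. Being
bounded, it is a multiple of $e^{i\pi s}$. Hence $X$ has period two, and
cannot cluster. (The corresponding rigidity of finitely many points on a
ring is well known \cite{fan91}.)

Now let $\eta=1/2-\tau_0>0$. We will take the levels to be the solutions of
$\cos\pi(s+\theta)=g(s)$, with $g$ band-limited. Zero sets of this general
type, with a small perturbation $g$, are used in \cite{bjo26}. We need a
large $g$ with one particular distribution.

\medskip\noindent{\bf Lemma 1.} {\it There is a mixing stationary real
process $g$ with frequencies in $[-\eta,\eta]$ and $|g|<1$, such that $g(0)$
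has the density $a(x)=\pi^{-1}(1-x^2)^{-1/2}$.}

\medskip\noindent{\it Proof.}
Let $\kappa\ge0$ be a Schwartz function with integral one and frequencies in
$[-\eta,\eta]$. We take $g=\kappa*v$, where $v$ is a stationary renewal step
function whose steps have types $i=1,2,\dots$. A step of type $i$ has length
uniform in $[L_i,2L_i]$, with $L_i\ge1$. Its height is independent of its
length, and has a Lipschitz density $q_i$ with compact support in $(-1,1)$.
Type $i$ is chosen with probability proportional to $2^{-i}/L_i$, so that it
covers a fraction $2^{-i}$ of the line. The step length has a density and a
finite mean, so $v$ is mixing by the renewal theorem. Clearly $|g|<1$.

Let $g_N$ be the process built from the types $i\le N$ alone. Let $a_N$ be
$1-2^{-N}$ times the density of $g_N(0)$, and put $a_0=0$. Given the steps
and their types, $g_N(0)$ is a convex combination of independent heights.
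The step containing the origin has weight bounded below by a positive
constant depending only on $\kappa$. Thus $a_N$ is Lipschitz and compactly
supported in $(-1,1)$, with bounds on both the Lipschitz constant and the
support which are independent of the $L_i$.

We arrange inductively that $a_N<a$. The continuous positive function
$a-a_N$ has integral $2^{-N}$, so we can choose $q_{N+1}$ with
$a_N+2^{-N-1}q_{N+1}<a$. Now let $L_{N+1}\to\infty$. If the origin is in a
step of the new type, that step covers any given window with probability
tending to one. Otherwise, the law in the window tends to that of the
process with $N$ types. Hence $a_{N+1}\to a_N+2^{-N-1}q_{N+1}$ weakly, and
by equicontinuity uniformly. The supports stay in a fixed compact set, so
$a_{N+1}<a$ when $L_{N+1}$ is large.

As $N\to\infty$, the laws of the step at the origin and of the other steps
converge in total variation, so $g_N(0)\to g(0)$ in law. The law of $g(0)$
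is therefore dominated by $a(x)\,dx$. Both have mass one, so they are equal.
\hfill$\square$

\medskip
For a function $\Phi$ with $\Phi'>0$, let $[\Phi]$ be the counting measure
of the points at which $\Phi$ is an integer. Then
\begin{equation}\label{eq:saw}
[\Phi]=\Phi'+\frac{d}{ds}S(\Phi),\qquad
S(t)=\tfrac12-(t-\lfloor t\rfloor)=\sum_{n\ne0}\frac{e^{2\pi int}}{2\pi in},
\end{equation}
where the symmetric partial sums converge boundedly almost everywhere.

Put $\alpha=\arccos g\in(0,\pi)$ and $\Phi_\pm=(s+\theta)/2\pm\alpha/2\pi$,
with $\theta$ independent of $g$ and uniform modulo two. By (\ref{eq:bern}),
$\Phi_\pm'\ge1/2-\eta>0$. The process $X=[\Phi_+]+[\Phi_-]$ is simple,
because $0<\Phi_+-\Phi_-<1$. It is ergodic, being a factor of the product of
a mixing flow and a rotation. From (\ref{eq:saw}),
\begin{equation}\label{eq:h}
X=1+h',\qquad
h(s)=\sum_{n\ne0}\frac{e^{i\pi n(s+\theta)}}{\pi in}\cos n\alpha(s).
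\end{equation}
Since $\cos n\alpha$ is a polynomial of degree $|n|$ in $g$, the $n$th term
has frequencies of modulus at least $|n|(1/2-\eta)\ge\tau_0$. So $X$ has
cutoff $\tau_0$.

By Lemma 1, $\alpha(s)$ is uniform on $(0,\pi)$, and every
$\cos n\alpha(s)$ in (\ref{eq:h}) has mean zero. Because $g$ is mixing, each
term tends weakly to zero in $L^2(g,\theta)$ as $|s|\to\infty$. The series
converges in $L^2$ uniformly in $s$, so $h(s)$ tends weakly to zero as well.
Consequently $\Cov(X(f)\circ T_s,G)\to0$ for every square integrable $G$.
This gives clustering to order three, and proves Theorem 2.

\medskip
{\em Sharing the phase among several clocks}.
To hide the order from higher correlations we use $k$ sequences of levels,
each marking the integer values of a phase. We call these sequences clocks.
The sum of the $k$ phases will be rigid, while any $k-1$ of them lose their
memory.

Let $\omega_0$ be a mixing stationary random environment. Suppose that it
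determines, covariantly under shifts, a bounded real function $r_0$ and a
locally finite family of \emph{sites} $\zeta$ in the closed upper half
plane. Each site carries a real integrable function $b_\zeta$, also
determined by $\omega_0$, and $\sum_\zeta|b_\zeta|$ is bounded. Give the
sites independent colours $c(\zeta)$, uniform in $\{1,\dots,k\}$, and call
the coloured environment $\omega$. Define
\begin{equation}\label{eq:rates}
r_j=r_0+\sum_{c(\zeta)=j}b_\zeta,\qquad \phi_j(s)=\int_0^sr_j ,
\qquad j=1,\dots,k .
\end{equation}
Let $\theta_1,\dots,\theta_k$ be independent phases, uniform modulo one. The
shift acts on them by $\theta_j\mapsto\theta_j+\phi_j(s)$, and this preserves
the law of $(\omega,\theta)$.

\medskip\noindent{\bf Lemma 2.} {\it Let $X=X_0+X_1+\dots+X_k$ be a spectrum
with a cutoff. Suppose that the point process $X_0$ is a covariant function
of $\omega$, and that $X_j$ is a covariant function of $(\omega,\theta_j)$.
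Assume:

(a) $\sum_j\phi_j(s)=s+H(\omega)-H(T_s\omega)$ modulo one, for some
measurable $H$;

(b) for some irrational $\gamma$, almost surely every neighbourhood of
$\gamma$ contains $\int_0^\infty b_\zeta$ for infinitely many sites.

\noindent Then $X$ is ergodic and clusters to order $2k-1$.}

\medskip\noindent{\it Proof.}
The space $L^2(\omega,\theta)$ is the orthogonal sum of the invariant
subspaces $\mathcal H_n=e^{2\pi in\cdot\theta}L^2(\omega)$, $n\in\Z^k$. The
matrix elements of the shift on $\mathcal H_n$ are
\begin{equation}\label{eq:me}
\E\big[F(T_s\omega)\,\overline{G(\omega)}\,e^{2\pi in\cdot\phi(s)}\big].
\end{equation}
By density we may take $F,G$ bounded by one, and depending only on
$\omega_0$ and the colours in a compact set $B$. By taking adjoints it
suffices to consider $s\to+\infty$.

If $n=0$ and $s$ is large, the two factors are independent given $\omega_0$.
Since $\omega_0$ is mixing, so is $\omega$.

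Suppose next that the entries of $n$ are not all equal. The continuous
function $\mu(x)=|k^{-1}\sum_je^{2\pi in_jx}|$ satisfies $\mu(\gamma)<1$.
Fix $q$ with $\mu(\gamma)<q<1$. For any $N$, condition (b) provides $N$
sites outside $B$ with $\mu(\int_0^\infty b_\zeta)<q$. For large $s$ they
are also outside $B+s$, so their colours enter (\ref{eq:me}) only through
the exponential. Averaging over these colours gives a factor of modulus
$\prod\mu(\int_0^sb_\zeta)$, which is eventually less than $q^N$. The
conditional expectation given $\omega_0$ therefore tends to zero, and so
does (\ref{eq:me}).

There remain the subspaces with $n=(l,\dots,l)$, $l\ne0$. By (a), the shift
on such a subspace is unitarily equivalent to $e^{2\pi ils}$ times the shift
on $L^2(\omega)$. It has no invariant vector, because $\omega$ is mixing.
This completes the proof of ergodicity.

A product of at most $k-1$ linear statistics of $X$ is a sum of terms, each
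of which is independent of some $\theta_j$. It is thus orthogonal to all the
subspaces with $n=(l,\dots,l)\neq0$. Its shifts therefore tend weakly to its
mean, which gives clustering to order $2k-1$. \hfill$\square$

\medskip
{\em Nearly optimal examples}.
We now prove Theorem 3. The difficulty is that every harmonic in
(\ref{eq:saw}) must respect the cutoff exactly. We achieve this by using
level sets of inner functions \cite{cla72}; a related use of one-sided
Fourier expansions appears in \cite{kur20}. Our clocks come from a random
factorisation of a single inner function.

Put $\delta=1-k\tau_0$, so that $\delta>\tau_0$. Let $u(t)=\pm1$ be a random
telegraph signal, taking independent signs between the points of a Poisson
process. Let $\chi_1$ be smooth, equal to one near zero and to zero on
$[\delta-\tau_0,\infty)$. Define
\begin{equation}\label{eq:kappa}
\kappa_1(z)=c\int_0^\infty\tau\chi_1(\tau)e^{2\pi i\tau z}\,d\tau
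=-\frac{c}{(2\pi z)^2}+O(|z|^{-3})\qquad(\im z\ge0),
\end{equation}
with $c>0$ so small that $\int|\kappa_1(s)|\,ds\le1/2$. Consider the entire
functions
\begin{equation}
D(z)=e^{2\pi i\delta z}+\int\kappa_1(z-t)\,e^{2\pi i\delta t}u(t)\,dt,\qquad
A(z)=e^{2\pi i\delta z}\,\overline{D(\bar z)} .
\end{equation}
The function $A-1$ is the convolution of $u$ with a fixed kernel, so $A$ and
the zeros of $D$ are covariant under shifts. Moreover $A-1$ has frequencies
in $[\tau_0,\delta]$. It is bounded by $1/2$ on the real axis, and hence in
the upper half plane. Expanding $\log A$ in powers of $A-1$ shows that
$\arg A$ has no frequencies in $(-\tau_0,\tau_0)$.

The meromorphic function $D/A$ is bounded in the upper half plane. On the
real axis it equals $e^{2\pi i\delta s}\bar A/A$, which has modulus one. By
the factorisation theorem for inner functions, it is a constant times
$e^{2\pi i\delta'z}$, with $\delta'\ge0$, times the Blaschke product over
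the zeros $\zeta$ of $D$ in the upper half plane. Differentiating its phase
gives
\begin{equation}\label{eq:phase}
\delta-\frac1\pi(\arg A)'(s)=\delta'+\sum_\zeta b_\zeta(s),\qquad
b_\zeta(s)=\frac{\im\zeta}{\pi|s-\zeta|^2}.
\end{equation}
The left side is bounded, by Bernstein's inequality.

Take $\omega_0=u$ and $r_0=\tau_0+\delta'/k$. Let the sites be these zeros,
counted with multiplicity. Put $X_0=0$ and $X_j=[\phi_j+\theta_j]$. The
independent phases make the $X_j$ disjoint almost surely. From
(\ref{eq:phase}),
\begin{equation}\label{eq:total}
\sum_jr_j=1-\frac1\pi(\arg A)' ,
\end{equation}
which gives (a). The function $e^{2\pi i\phi_j(s)}$ is a constant times
$e^{2\pi ir_0s}$ times the Blaschke product over the zeros of colour $j$.
All its positive powers therefore have frequencies in $[\tau_0,\infty)$, and
its negative powers have frequencies in $(-\infty,-\tau_0]$. Equations
(\ref{eq:saw}) and (\ref{eq:total}) show that $X$ has unit density and
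cutoff $\tau_0$.

It remains to check (b). Since $\int_0^\infty b_\zeta=1-\pi^{-1}\arg\zeta$,
it is enough to show that the arguments of the zeros accumulate at every
point of $(0,\pi)$. By (\ref{eq:kappa}), as $J\to\infty$,
\begin{equation}\label{eq:gaf}
J^{3/2}D(Jz)=-\frac{c}{4\pi^2\sqrt J}\int
\frac{e^{2\pi i\delta t}u(t)}{(z-t/J)^2}\,dt+O(J^{-1/2}),
\end{equation}
locally uniformly for $\im z>0$. The signal $u$ is bounded and exponentially
mixing, so its cumulant functions are integrable in the differences of their
arguments. The joint cumulants of order $j$ of the main term are thus
$O(J^{1-j/2})$. Its Hermitian covariance has a non-zero limit, because $u$
has a continuous positive spectral density. Its unconjugated second moments
tend to zero by the Riemann--Lebesgue lemma. Locally bounded second moments
give tightness. Hence (\ref{eq:gaf}) converges in law to a complex Gaussian
analytic function $\Gamma$, with
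$\E|\Gamma(z)|^2\propto\int|z-t|^{-4}dt\propto(\im z)^{-3}$.

By the Edelman--Kostlan formula \cite{hou09}, the zeros of $\Gamma$ have
density $(4\pi)^{-1}\nabla^2\log\E|\Gamma|^2=3/[4\pi(\im z)^2]$. So $\Gamma$
vanishes with positive probability in any given open disc $U$ in the upper
half plane. By Hurwitz's theorem, the probability that $D$ vanishes in $JU$
is bounded below for large $J$. With positive probability this happens for
infinitely many integers $J$. The arguments of the zeros then have, as
$|\zeta|\to\infty$, an accumulation point in the closure of $\arg U$. This
last event is shift invariant, and so has probability one. Taking countably
many discs gives (b), and Lemma 2 proves Theorem 3.

\medskip
{\em Examples close to the GUE}.
To prove Theorem 4 we add a few sparse clocks to the sine process, and use
them to cancel its long wavelength fluctuations. The sine process of density
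$\lambda$ is mixing and has form factor $\min(|\tau|,\lambda)\,d\tau$
\cite{sos00}. A count with mean $L$ has variance $O(\log(2+L))$ and is a sum
of independent Bernoulli variables \cite{hou09}. Its fourth central moment
is therefore $O(\log^2(2+L))$.

In this part we rescale energies so that the cutoff is $1$ and the required
density is $\nu=1/\tau_0$. Fix a real even Schwartz function $\psi$ with
$\hat\psi=1$ on $[-1,1]$ and $\hat\psi=0$ outside $[-2,2]$. We first show
that a clock can reproduce a prescribed slow density exactly. The use of a
fixed point to create an exact gap in the frequencies goes back to Kargaev;
see \cite{kol16}.

\medskip\noindent{\bf Lemma 3.} {\it Let $\rho$ exceed a constant depending
only on $\psi$. Let $\phi'=r$ be real, with frequencies in $[-2,2]$ and
$|r-\rho|\le\rho/2$. For every $\theta$ there is a unique real $w$, with
$|w|\le1$ and frequencies in $[-2,2]$, such that
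\begin{equation}\label{eq:fix}
w=\psi*S(\Phi),\qquad\Phi=\phi+\theta-w .
\end{equation}
The function $\Phi$ is strictly increasing in both $s$ and $\theta$. The
measure $[\Phi]-r$ has no frequencies in $(-1,1)$, and has a primitive
bounded by $3/2$.}

\medskip\noindent{\it Proof.}
The admissible $w$ form a complete metric space in the supremum norm. For
each of them, Bernstein's inequality gives $\Phi'\ge\rho/4$ and
$\Phi''=O(\rho)$. Let $S_1$ be a periodic primitive of $S$, which is bounded
and Lipschitz. Integration by parts gives
\begin{equation}
\psi*S(\Phi)(s)=\int\Big[\frac{\psi'(s-t)}{\Phi'(t)}
+\frac{\psi(s-t)\Phi''(t)}{\Phi'(t)^2}\Big]S_1(\Phi(t))\,dt .
\end{equation}
The bracket has $L^1$ norm $O(1/\rho)$. Replacing $w$ by $\tilde w$ changes
it by $O(\|w-\tilde w\|_\infty/\rho^2)$ in $L^1$, again by Bernstein's
inequality. So $\psi*S(\Phi)$ is of size $O(1/\rho)$, and is Lipschitz in
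$(w,\theta)$ with constant $O(1/\rho)$. For large $\rho$ the contraction
principle gives a unique solution, which is Lipschitz in $\theta$ with
constant at most $1/2$. This proves the monotonicity. Finally,
(\ref{eq:saw}) shows that $[\Phi]-r$ is the derivative of
$S(\Phi)-w=S(\Phi)-\psi*S(\Phi)$. \hfill$\square$

\medskip
Put $M=\log\nu$, $\rho=C_1M$ and $\lambda=\nu-k\rho$, where the constant
$C_1$ is chosen below. Let $P$ be the sine process of density $\lambda$. We
first remove its rare large fluctuations. Divide the line into blocks by an
independent stationary renewal process, with lengths uniform in $[1,2]$. For
a block $I=(x,x']$ define
\begin{equation}
h_I(s)=P((x,s])-\lambda(s-x),\qquad Q_I=|h_I(x')|+\int_I|h_I| .
\end{equation}
For smooth $f$, integration by parts gives
\begin{equation}\label{eq:ibp}
\Big|\int_If\,d(P-\lambda)\Big|\le Q_I\,\sup_I(|f|+|f'|).
\end{equation}
Call a block bad if $Q_I>M$. Given the blocks, $h_I(s)$ and $Q_I$ have $L^4$
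norms $O(\sqrt M)$, so a block is bad with probability $O(M^{-2})$.

In each bad block, replace $P$ by the points $x+j/\lambda$, $j\ge1$, which
lie in it. The new value of $Q_I$ is at most $3$. Call the resulting process
$P'$. Summing (\ref{eq:ibp}) over the blocks gives
$|\psi*(P'-\lambda)|\le C_0M$ everywhere, where $C_0$ depends only on $\psi$.

We apply Lemma 2, with $\omega_0$ consisting of $P$ and the blocks. The
sites are the endpoints of the blocks, and
\begin{equation}
b_\zeta(s)=\sqrt2\,\psi(s-\zeta),\qquad
r_0=\rho-\frac1k\Big[\psi*(P'-\lambda)+\sum_\zeta b_\zeta\Big].
\end{equation}
With $C_1=4C_0$ and $M$ large, the rates (\ref{eq:rates}) satisfy the
hypotheses of Lemma 3. Let $X_j=[\Phi_j]$ be the clock which that lemma
assigns to $(\phi_j,\theta_j)$. By uniqueness it is covariant, and depends
on $\theta_j$ only modulo one. Put $X_0=P'$. Given $\omega$, a fixed point
belongs to $X_j$ for only one value of $\theta_j$ modulo one, so the sum $X$
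is almost surely simple.

Since $\sum_jr_j=\nu-\psi*P'$, we have
\begin{equation}\label{eq:dec}
X-\nu=(P'-\psi*P')+\sum_{j=1}^k(X_j-r_j).
\end{equation}
No term on the right has frequencies in $(-1,1)$. Thus $X$ has the required
density and cutoff.

Let $\xi=1_{(0,\infty)}-\psi*1_{(0,\infty)}$. This function is smooth apart
from a jump at the origin, and it decays rapidly together with its
derivative. With $H=P'(\xi)$,
\begin{equation}\label{eq:cob}
(P'-\psi*P')((0,s])=H-H\circ T_s .
\end{equation}
As $P'((0,s])$ is an integer, it follows that
$\sum_j\phi_j(s)=\nu s+H-H\circ T_s$ modulo one. This is (a) in the present
units. Condition (b) holds because $\int_0^\infty b_\zeta\to\sqrt2$ as
$\zeta\to+\infty$. So $X$ is ergodic and clusters to order $2k-1$.

An interval of one mean spacing meets a bad block with probability
$O(M^{-2})$. It contains a level of a clock with probability $O(M/\nu)$.
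This proves (i).

For (ii), condition on the blocks. By (\ref{eq:ibp}), a bad block $I$ at
distance $d$ from the origin contributes $O((1+d)^{-2}(Q_I+1))$ to
$(P'-P)(\xi)$. If $0\in I$, the jump of $\xi$ adds a term $O(|h_I(0)|+1)$.
H\"older's inequality gives
\begin{equation}
\big\|(Q_I+1)\,1_{\{Q_I>M\}}\big\|_2=O(\sqrt M)\,O(M^{-2})^{1/4}=O(1),
\end{equation}
and the same bound holds for the extra term. Summing over the blocks, we
find $\|(P'-P)(\xi)\|_2=O(1)$. Equations (\ref{eq:dec}) and (\ref{eq:cob}),
together with Lemma 3, now yield
\begin{equation}\label{eq:close}
\sup_{s>0}\big\|X((0,s])-\nu s-(P-\psi*P)((0,s])\big\|_2=O(1).
\end{equation}
With $L=\nu s\ge1$, the filtered count $(P-\psi*P)((0,s])$ has mean zero and
variance
\begin{equation}
\int|1-\hat\psi(\tau)|^2\,\frac{\sin^2\pi\tau s}{\pi^2\tau^2}\,
\min(|\tau|,\lambda)\,d\tau=\frac1{\pi^2}\log\min(L,\nu)+O(1).
\end{equation}
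This proves (\ref{eq:var}). When $s\le1$, the variance of $(\psi*P)((0,s])$
is $O(1)$. By (\ref{eq:close}), the centred counts of $X$ and $P$ then
differ by $O(1)$ in $L^2$. The normalised counts of $P$ are asymptotically
Gaussian when their mean diverges \cite{cos95}, and this gives (iii).

\medskip
{\em Conclusions}.
A cutoff at $t_0$ always produces undamped oscillations with the period of
the mean level spacing. They appear in correlations of at most
$2\lfloor t_{\rm H}/t_0\rfloor$ levels, and for non-integer $t_{\rm H}/t_0$
this number cannot be reduced. For $t_0<t_{\rm H}/2$, the cutoff alone gives
no positive lower bound on the delta function in the form factor. For small
$t_0/t_{\rm H}$ this remains true for spectra which resemble the GUE in the
sense of Theorem 4.

Our examples are point processes, and we make no claim about the spectrum of
any particular Hamiltonian, or about the Brownian motion model of
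\cite{meh99}. We have also left one gap. For $m\ge3$ and
$1/(m+1)<\tau_0<1/m$, we do not know whether an ergodic spectrum can cluster
to order $2m-1$, rather than $2m-3$.

\end{document}
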